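# A Short Regret Proof for Contextual Pricing under the Cox Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual dynamic pricing, a seller learns from purchase decisions which price suits each context. Choi et al. (2023) modeled valuations by Cox proportional hazards with an unknown baseline. Their main theorem states that their CoxCP algorithm has regret $O(T^{2/3}d)$ with high probability, for horizon $T$ and context dimension $d$. We show that this is false for CoxCP itself, with or without its $\epsilon$-greedy option, so the algorithm has to change. We then give a short proof of the same bound for a modified algorithm. The bound has no logarithmic factor, needs only part of the original assumptions, and has a constant independent of $d$ and of the context distribution. The modification fits the baseline one price at a time, so convexity and Hoeffding's lemma take the place of nonparametric likelihood theory.

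## 1. Introduction

A seller who posts a price learns only whether the customer's valuation exceeds it. In a semi-parametric valuation model, this feedback must serve to learn both a context effect and a baseline distribution.

Choi et al. (2023) studied this problem under the proportional hazards (PH) model of Cox (1972). Their CoxCP algorithm prices myopically from the nonparametric maximum likelihood estimator (NPMLE) of the preceding epoch. Their Theorem 6.1 bounds its regret by $CT^{2/3}d$, with probability $1-\delta$, for large $T$. We take $C$ to be independent of $T$, since the statement is vacuous otherwise. Their argument adapts the entropy-based convergence theorem of Huang (1996), and then transfers the estimation error from past prices to optimal prices by a change of measure. The transfer is invalid, and the conclusion fails as well.

*Table 1. Regret under Assumptions 1–3. Each lower bound holds on one fixed instance.*

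| Algorithm | Stated by Choi et al. (2023) | Proved here |
|---|---|---|
| CoxCP | $O(T^{2/3}d)$ | $\Omega(T/\log^2T)$ |
| $\epsilon$-greedy CoxCP | $O(T^{2/3}d)$ | $\Omega(T^{3/4})$ along a subsequence |
| Algorithm 1 below | – | $O(T^{2/3}d)$ |

**Contributions.**

1. We prove the full $O(T^{2/3}d)$ guarantee for a modified algorithm (Theorem 6.1). Like CoxCP, it needs no knowledge of the horizon or of bounds on the model. The key observation is that, at a fixed price, a PH model that predicts total sales correctly on any batch of contexts predicts correctly at every context. The proof uses no covering numbers, change of measure, or smoothness of the baseline.
2. We show that the guarantee cannot be proved for the original algorithm (Theorem 6.5). This part is independent of the first.

**Outline of paper.** Section 2 discusses earlier work. Sections 3–5 give the setting, the model and the algorithm. Section 6 contains the regret analysis, and Section 7 concludes. The appendices prove three short lemmas and the second counterexample.

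## 2. Related Works

**Pricing under the PH model.** The model, assumptions and target rate are those of Choi et al. (2023), and our regret decomposition is a one-sided form of their equation (11). For discrete price sets, Kim et al. (2025) proposed a Bayesian algorithm and reported regret $\widetilde O(T^{2/3}+\sqrt{dT})$, with faster rates on sparse grids. That bound is better in $d$ but has logarithmic factors. We have not examined its proof and do not use it.

**Pricing under the linear model.** The closest designs to ours estimate the context effect and then run an upper confidence bound (UCB) rule on a grid (Luo et al., 2022; Xu & Wang, 2026). Tullii et al. (2024) also share demand information across contexts, in the spirit of cross-learning (Balseiro et al., 2019). Rounding prices down to a grid of size about $T^{1/3}$ goes back to Kleinberg & Leighton (2003).

**Bandit and likelihood techniques.** Geometric batches for each arm appear in UCB2 (Auer et al., 2002). We avoid logarithms by bounding the expected shortfall of an optimistic index, as in analyses of the MOSS index (Audibert & Bubeck, 2009; Bubeck & Liu, 2013). Bonuses built from an inverse Gram matrix are standard (Filippi et al., 2010), as is localizing an estimator by convexity (Hjort & Pollard, 1993). What we add is the calibration step that makes these tools apply to the PH model.

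**Negative results.** Incomplete learning by myopic policies is well known (den Boer & Zwart, 2014; Slivkins et al., 2025). Our second counterexample uses nested bumps, as in Kleinberg (2004) and Xu & Wang (2022). Gong et al. (2026) also perturb a flat revenue curve. We know of no earlier counterexample for CoxCP.

## 3. Problem Setting

The context–valuation pairs $(x_t,v_t)\in\mathbb R^d\times\mathbb R$ are i.i.d. In round $t$, the seller sees $x_t$, posts $p_t\in[p_{\min},p_{\max}]\subset[0,\infty)$, and observes $y_t=\mathbb 1\{v_t>p_t\}$. With $S(p|x)=\mathbb P(v_t>p\mid x_t=x)$, define

$$
regret(t)=\max_{p\ge0}pS(p|x_t)-p_tS(p_t|x_t),\qquad R(T)=\sum_{t=1}^T regret(t).
$$

## 4. Cox Proportional Hazards (PH) Model

The PH model is $S(p|x)=S_0(p)^{\exp(x^\top\beta)}$, where $\beta$ and the baseline survival function $S_0=1-F_0$ are unknown. We normalize it at the lowest price. Let $\Lambda_0=-\log S_0$ and

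$$
z_t=(1,x_t),\quad \theta=(\log\Lambda_0(p_{\min}),\beta),\quad w_t=e^{z_t^\top\theta},\quad s(p)=e^{-\Lambda_0(p)/\Lambda_0(p_{\min})}.
$$

Then $S(p|x_t)=s(p)^{w_t}$.

Since $s(p_{\min})=1/e$, sales at $p_{\min}$ follow a parametric model. Its negative log-likelihood in round $t$ is $\ell_{y_t}(z_t^\top\theta)$, where

$$
\ell_1(a)=e^a,\qquad \ell_0(a)=-\log(1-e^{-e^a}).
$$

Once $\theta$ has been estimated, each other price has a single unknown scalar, $s(p)$.

## 5. Proposed Algorithm

We keep the geometric epochs and the plug-in pricing formula of CoxCP, but replace the NPMLE by optimistic estimates on a grid. Below, $V^+$ denotes the pseudoinverse.

> **Algorithm 1: Calibrated Cox pricing**
>
> **Input:** $p_{\min},p_{\max}$.
>
> For $K=2,4,8,\dots$, run a fresh epoch of $K^3$ rounds.
>
> 1. **Pilot.** Post $p_{\min}$ for $K^2$ rounds. Let $\hat\theta$ minimize $L(\vartheta)=\sum_{\rm pilot}\ell_{y_t}(z_t^\top\vartheta)$, with $\hat\theta=0$ if there is no minimizer. Let $V=\sum_{\rm pilot}z_tz_t^\top$. For later rounds, put $\hat w_t=e^{z_t^\top\hat\theta}$ and $u_t=Kz_t^\top V^+z_t$.
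>
> 2. **Pricing.** For $0\le j<K$, let $q_j=p_{\min}+j(p_{\max}-p_{\min})/K$ and initialize $\hat s_j=1$. In each remaining round, post $q_{j_t}$, where $j_t\in\arg\max_j q_j\hat s_j^{\,\hat w_t}$.
>
> 3. **Calibration.** During Step 2, group the rounds with $j_t=j$ into consecutive batches $\mathcal T_{j,n}$ of size $n^2$, for $n=1,2,4,\dots$. Whenever a batch is completed, reset $\hat s_j$ to the largest $s\in[0,1]$ such that
> $$\sum_{t\in\mathcal T_{j,n}}s^{\hat w_t}\le\sum_{t\in\mathcal T_{j,n}}(y_t+u_t)+\sqrt{Kn}.\tag{1}$$

Rule (1) matches predicted sales to observed sales, with allowances $u_t$ for pilot error and $\sqrt{Kn}$ for noise. It is well defined because its left side is continuous and vanishes at $s=0$.

## 6. Regret Analysis

### 6.1. Assumptions

We restate the conditions of Choi et al. (2023).

**Assumption 1.** $\|\beta\|_2<\mathcal B$.

**Assumption 2.** (a) The contexts are i.i.d., with a law not involving $(\beta,F_0)$, and $\|x_t\|_2\le\mathcal X$ almost surely. (b) $\mathbb E x_tx_t^\top$ is nonsingular.

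**Assumption 3.** (a) $F_0(0)=0$. (b) $F_0'$ is positive and continuous on $(p_{\min},p_{\max})$. (c) $0<M_1<F_0(p_{\min})\le F_0(p_{\max})<M_2<1$. (d) Whenever $\|x\|_2\le\mathcal X$ and $\|b\|_2\le\mathcal B$, some maximizer of $pS_0(p)^{\exp(x^\top b)}$ over $p\geq 0$ lies in $(p_{\min},p_{\max})$.

The upper bound uses only 1, 2a, 3c and 3d. The symbol $\lesssim$ hides constants depending only on $\mathcal{BX},M_1,M_2,p_{\max}$. Let

$$
\Sigma=\mathbb Ez_tz_t^\top,\qquad D=\operatorname{ess\,sup}z_t^\top\Sigma^+z_t .
$$

The number $D$ is finite because contexts are bounded. It determines how large $T$ must be.

### 6.2. Regret Upper Bound for the Proposed Algorithm

**Theorem 6.1.** *Under Assumptions 1, 2a, 3c and 3d, there is a constant $C=C(\mathcal{BX},M_1,M_2,p_{\max})$ such that Algorithm 1 satisfies*

$$
\mathbb ER(T)\le C\,(T^{2/3}d+T^{1/3}D^2)\qquad\text{for all }T\ge1.
$$

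*In particular, for every $\delta\in(0,1)$ and $T\ge D^6$, with probability at least $1-\delta$,*

$$
R(T)\le (2C/\delta)\,T^{2/3}d .
$$

*Proof.* By Assumptions 1, 2a and 3c, we have $|\log w_t|\le H$ and $s_j:=s(q_j)\ge\sigma>0$, where $H$ and $\sigma$ depend only on $\mathcal{BX},M_1,M_2$.

We use two facts about powers. First,

$$
|s^w-s^{w'}|\le|\log w-\log w'|\qquad(0\le s\le1,\ \ w,w'>0),\tag{2}
$$

because for $s>0$ the derivative of $s^w$ in $\log w$ is $s^w\log s^w\in[-1,0]$. Second, there is $\kappa=\kappa(H,\sigma)$ such that

$$
\frac1\kappa\le\frac{s^w-\bar s^{\,w}}{s-\bar s}\le\kappa\qquad(0\le s\le1,\ \ \sigma\le\bar s\le1,\ \ |\log w|\le H+1).\tag{3}
$$

Indeed, the quotient, read as $w\bar s^{\,w-1}$ when $s=\bar s$, is positive and continuous on this compact set.

Fix an epoch with parameter $K$. We need three lemmas, proved in Appendix A.

**Lemma 6.2 (Pilot).** *There are an event $G$ and a variable $\eta\ge0$, both determined by the pilot, with $\mathbb P(G^c)\lesssim D^2/K^2$ and $\mathbb E\eta\lesssim d/K$. On $G$, every later round of the epoch almost surely satisfies*

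$$
|\log\hat w_t-\log w_t|\le\min\{1,u_t+\eta\},\qquad \mathbb E'u_t\lesssim d/K,
$$

*where $\mathbb E'$ denotes expectation given the pilot.*

Work on $G$, and let $t$ range over the rounds of Step 2. Define the noise of a batch by

$$
\xi_{j,n}=\sum_{t\in\mathcal T_{j,n}}(y_t-s_j^{w_t}).
$$

For a batch that is never completed, the sum covers the rounds actually played, if any.

**Lemma 6.3 (Calibration).** *The estimate $\hat s$ computed from a completed batch $\mathcal T_{j,n}$ satisfies*

$$
(s_j-\hat s)_+\lesssim\eta+n^{-2}\big(|\xi_{j,n}|-\sqrt{Kn}\big)_+,\tag{4}
$$

$$
n^2(\hat s-s_j)_+\lesssim|\xi_{j,n}|+\sqrt{Kn}+\sum_{t\in\mathcal T_{j,n}}(u_t+\eta).\tag{5}
$$

**Lemma 6.4 (Noise).** *With $n$ ranging over $1,2,4,\dots$,*

$$
\max_j\ \mathbb E'\sum_n n^{-2}\big(|\xi_{j,n}|-\sqrt{Kn}\big)_+\le 6/K,\tag{6}
$$

$$
\mathbb E'\sum_{(j,n)\ \rm completed}\big(|\xi_{j,n}|+\sqrt{Kn}\big)\le 9K^2.\tag{7}
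$$

Let $i_t$ be the smallest index maximizing $q_is_i^{w_t}$, and let $\hat s_{j,t}$ be the value of $\hat s_j$ at the start of round $t$. Rounding an optimal price down to the grid cannot reduce the purchase probability. Hence $q_{i_t}$ loses at most $p_{\max}/K$.

By (2), replacing $w_t$ with $\hat w_t$ changes each revenue by at most $p_{\max}(u_t+\eta)$. The choice of $j_t$ gives, for $i=i_t$ and $j=j_t$,

$$
q_is_i^{\hat w_t}-q_js_j^{\hat w_t}\le q_i\big(s_i^{\hat w_t}-\hat s_{i,t}^{\,\hat w_t}\big)+q_j\big(\hat s_{j,t}^{\,\hat w_t}-s_j^{\hat w_t}\big).
$$

Applying (3), we obtain

$$
regret(t)\lesssim \frac1K+u_t+\eta+\underbrace{(s_{i_t}-\hat s_{i_t,t})_+}_{A_t}+\underbrace{(\hat s_{j_t,t}-s_{j_t})_+}_{B_t}.\tag{8}
$$

*Underestimation at the best price.* The index $i_t$ depends only on $x_t$, so it is independent of the current estimates. Each estimate either equals $1$ or comes from a completed batch. Therefore (4) and (6) give

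$$
\mathbb E'A_t\le\max_j\mathbb E'(s_j-\hat s_{j,t})_+\lesssim\eta+1/K.
$$

*Overestimation at the posted price.* Each price is posted at most once under its initial estimate. It is posted at most $4n^2$ times under the estimate from its batch of size $n^2$. Since the batches are disjoint, (5) and (7) give

$$
\mathbb E'\sum_tB_t\lesssim K+K^2+\mathbb E'\sum_t(u_t+\eta).
$$

Now sum (8) over at most $K^3$ rounds and take expectations using Lemma 6.2. The pilot costs at most $p_{\max}K^2$, and the epoch costs at most $p_{\max}K^3$ on $G^c$. Thus

$$
\mathbb E[\text{regret of the epoch}]\lesssim dK^2+D^2K.
$$

Every epoch begun by time $T$ has $K\le2T^{1/3}$, and regret is nonnegative. Summing the geometric series proves the first claim. Markov's inequality gives the second. ∎

### 6.3. Regret Lower Bounds for CoxCP

CoxCP uses epochs of length $\tau_12^{k-1}$, for a fixed $\tau_1$, and posts random prices in the first. In epoch $k\ge2$, it maximizes $p\hat S^k(p)^{\exp(x_t^\top\hat\beta^k)}$, where $(\hat\beta^k,\hat S^k)$ is the NPMLE from epoch $k-1$. By definition, $\hat S^k$ is a nonincreasing, right-continuous step function with jumps only at that earlier epoch's prices.

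Choi et al. maximize by grid search. We allow arbitrarily fine grids containing $p_{\min}$, chosen anew for each epoch. Their $\epsilon$-greedy version posts a random price in place of the myopic one with probability $\min\{\gamma2^{-(k-1)/3},1\}$.

**Theorem 6.5.** *Fix $\tau_1\ge1$ and $\gamma\ge0$. Each of the following holds on some instance with $d=1$ satisfying Assumptions 1–3.*

*(a) CoxCP has $\liminf_{T\to\infty} R(T)\log^2T/T>0$ almost surely.*

*(b) For a sequence $T_i\to\infty$, $\epsilon$-greedy CoxCP has $\mathbb P\big(R(T_i)\ge T_i^{3/4}/2\big)\to1$. Such an instance exists for any estimator and search method, provided that equal contexts receive equal myopic prices within an epoch.*

*Proof of (a).* Take $x_t$ uniform on $[-1,1]$, $\beta=1/2$, $S_0(p)=e^{-p}$, and the price range $[1/3,3]$. The assumptions hold with $\mathcal B=\mathcal X=1$, since $[1/e,e]\subset(1/3,3)$.

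The optimal price $p_t^*=e^{-x_t/2}$ has density at most $2$. It is the unique maximizer of the revenue, whose second derivative there is negative. By compactness, $regret(t)\ge c(p_t-p_t^*)^2$ for some $c>0$.

Suppose that epoch $k-1$ uses $N_{k-1}$ distinct prices. They divide the price range into at most $N_{k-1}+1$ intervals on which $\hat S^k$ is constant. Let $P_k$ consist of the largest grid point of each interval that meets the grid.

If epoch $k-1$ contains a sale, then $\hat S^k(p_{\min})>0$, since otherwise the likelihood would vanish. The maximal estimated revenue is then positive, so every myopic price lies in $P_k$. Hence

$$
N_k\le|P_k|\le N_{k-1}+1 .
$$

Sale probabilities are bounded away from zero, so by Borel–Cantelli all but finitely many epochs contain a sale. Almost surely, for all large $k$, the prices of epoch $k$ therefore lie in $P_k$ and $|P_k|\le2k$.

Given the earlier epochs, each $p_t^*$ in epoch $k$ is at distance at least $1/(8|P_k|)$ from $P_k$ with probability at least $1/2$, independently over $t$. By Hoeffding's inequality and Borel–Cantelli, this happens in at least a quarter of the rounds of every sufficiently late epoch. Each such round costs at least $c/(16k)^2$. The last epoch completed by time $T$ has length at least $T/4$ and index $O(\log T)$, which proves (a). ∎

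Part (b) is proved in Appendix B.

**Remark 6.6.** Appendix B.1 of Choi et al. (2023) asserts that the law of the optimal price has a bounded density with respect to the law of the preceding epoch's prices. In example (a), the first law is continuous, while the second, given the estimator that generated it, has finite support. This is where the published argument fails.

## 7. Concluding Remarks

The rate announced by Choi et al. (2023) is attainable under their assumptions, although CoxCP does not attain it. Optimism removes the need to compare the laws of posted and optimal prices, and the PH structure reduces each baseline update to one monotone scalar equation. We have not optimized the dependence on $d$, or the dependence on $\delta$, which the original statement leaves unspecified.

## References

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

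Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Balseiro, S., Golrezaei, N., Mahdian, M., Mirrokni, V., and Schneider, J. Contextual bandits with cross-learning. *NeurIPS*, 2019.

Bubeck, S. and Liu, C.-Y. Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*, 2013.

Choi, Y.-G., Kim, G.-S., Choi, Y., Cho, W., Paik, M. C., and Oh, M.-h. Semi-parametric contextual pricing algorithm using Cox proportional hazards model. *ICML*, PMLR 202, 2023.

Cox, D. R. Regression models and life-tables. *Journal of the Royal Statistical Society B*, 34(2):187–202, 1972.

den Boer, A. V. and Zwart, B. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 60(3), 2014.

Filippi, S., Cappé, O., Garivier, A., and Szepesvári, C. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.

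Gong, X., Zhang, Z., Miao, Z., and Zhang, J. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.

Hjort, N. L. and Pollard, D. Asymptotics for minimisers of convex processes. Technical report, 1993.

Huang, J. Efficient estimation for the proportional hazards model with interval censoring. *Annals of Statistics*, 24(2):540–568, 1996.

Kim, D., Choi, Y.-G., and Chae, M. A Bayesian approach to contextual dynamic pricing using the proportional hazards model with discrete price data. *NeurIPS*, 2025.

Kleinberg, R. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

Kleinberg, R. and Leighton, T. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

Luo, Y., Sun, W. W., and Liu, Y. Contextual dynamic pricing with unknown noise: Explore-then-UCB strategy and improved regrets. *NeurIPS*, 2022.

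Slivkins, A., Xu, Y., and Zuo, S. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

Tullii, M., Gaucher, S., Merlis, N., and Perchet, V. Improved algorithms for contextual dynamic pricing. arXiv:2406.11316, 2024.

Xu, J. and Wang, Y.-X. Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. *AISTATS*, 2022.

Xu, J. and Wang, Y.-X. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.

## A. Proofs of the Lemmas

### A.1. Proof of Lemma 6.2

Almost surely, $z_t$ lies in the range of $\Sigma$, of dimension $m\le d+1$. Choose coordinates on this space in which $\Sigma=I_m$. This does not affect $w_t$. It also does not affect $\hat w_t$ or $u_t$ when $V$ has rank $m$ and $L$ has a minimizer, as will be the case on $G$. Now $\|z_t\|^2\le D$ and $\mathbb E\|z_t\|^2=m\le D$.

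We have $\ell_1''(a)=e^a$ and $\ell_0'(a)=-w/(e^w-1)$, where $w=e^a$. Since $(e^w-1)/w$ has positive derivative, $\ell_0''>0$ too. Let $c>0$ be the minimum of $\ell_0''$ and $\ell_1''$ over $[-H-1,H+1]$, and set

$$
\rho=\frac{4\|\nabla L(\theta)\|}{cK^2},\qquad\eta=K\rho^2,\qquad G=\Big\{\|K^{-2}V-I\|_F\le\tfrac12,\ \ \rho<D^{-1/2}\Big\}.
$$

The gradient $\nabla L(\theta)$ is a sum of $K^2$ i.i.d. centered scores, each of norm at most $e^H\|z_t\|$. Hence $\mathbb E\rho^2\lesssim m/K^2$ and $\mathbb E\eta\lesssim d/K$. Likewise,

$$
\mathbb E\|K^{-2}V-I\|_F^2\le\mathbb E\|z_t\|^4/K^2\le D^2/K^2.
$$

Markov's inequality now gives $\mathbb P(G^c)\lesssim D^2/K^2$.

On $G$ we have $\frac12K^2I\preceq V\preceq\frac32K^2I$. If $\rho<\|v\|\le D^{-1/2}$, then $|z_t^\top v|\le1$, and Taylor's theorem gives

$$
L(\theta+v)-L(\theta)\ge-\|\nabla L(\theta)\|\|v\|+\frac c2v^\top Vv\ge\frac{cK^2}4\|v\|(\|v\|-\rho)>0.
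$$

By convexity, $L(\theta+v)>L(\theta)$ for all $\|v\|>\rho$. So a minimizer exists, and $\|\hat\theta-\theta\|\le\rho$.

The bounds on $V$ also give $2\|z_t\|^2/(3K)\le u_t\le2\|z_t\|^2/K$. Thus $\mathbb E'u_t\le2m/K$, and

$$
|\log\hat w_t-\log w_t|\le\|z_t\|\rho\le\min\Big\{1,\ \frac{\|z_t\|^2}{2K}+\frac{K\rho^2}2\Big\}\le\min\{1,u_t+\eta\}.\qquad∎
$$

### A.2. Proof of Lemma 6.3

With sums over the batch, rewrite (1) as $\phi(s)\le b$, where

$$
\phi(s)=\sum_t\big(s^{\hat w_t}-s_j^{\hat w_t}\big),\qquad b=\xi_{j,n}+\sqrt{Kn}+\sum_t\big(u_t+s_j^{w_t}-s_j^{\hat w_t}\big).
$$

By (2) and Lemma 6.2, each term of the last sum lies in $[-\eta,2u_t+\eta]$.

If $\hat s<s_j$, then $\hat s<1$, so maximality forces $\phi(\hat s)=b$. By (3),

$$
n^2(s_j-\hat s)/\kappa\le-b\le|\xi_{j,n}|-\sqrt{Kn}+n^2\eta,
$$

which gives (4). If $\hat s>s_j$, then (3) gives $n^2(\hat s-s_j)/\kappa\le\phi(\hat s)\le b$, which gives (5). ∎

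### A.3. Proof of Lemma 6.4

A round is assigned to its batch before $y_t$ is seen. Hence $\xi_{j,n}$ is a martingale sum over at most $n^2$ selected rounds.

Hoeffding's lemma states that $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for $Y\in[0,1]$. Applying it conditionally in each round gives

$$
\mathbb E'\exp\big(\lambda\xi_{j,n}-\lambda^2|\mathcal T_{j,n}|/8\big)\le1 .
$$

Since $|\mathcal T_{j,n}|\le n^2$, the conditional probability that $|\xi_{j,n}|>v$ is at most $2e^{-2v^2/n^2}$. Integrating over $v\ge\sqrt{Kn}$ yields

$$
n^{-2}\,\mathbb E'\big(|\xi_{j,n}|-\sqrt{Kn}\big)_+\le\frac2ne^{-2K/n}\le2\min\Big\{\frac n{K^2},\frac1n\Big\}.
$$

Summing over powers of two proves (6).

For (7), let $c_n=\min\{K,K^3/n^2\}$. The batches with index $n$ contain at most $c_nn^2$ rounds in total. So at most $c_n$ of them are completed, and orthogonality of martingale increments gives $\mathbb E'\sum_j\xi_{j,n}^2\le c_nn^2$. By Cauchy–Schwarz, the left side of (7) is at most

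$$
\sum_nc_n\big(n+\sqrt{Kn}\big)\le\sum_{n\le K}2K\sqrt{Kn}+\sum_{n>K}\frac{2K^3}n\le9K^2.\qquad∎
$$

## B. Proof of Theorem 6.5(b)

Take $x_t$ uniform on $\{-1,1\}$, $\beta=0$, and the price range $[1,4]$. In $T$ rounds, the algorithm posts $O(\log T)$ distinct myopic prices. The expected number of rounds with random prices is $O(T^{2/3})$. We construct an optimum that both kinds of prices fail to locate.

Start from the survival function

$$
S^{(0)}(p)=\begin{cases}1-p/4,&0\le p\le2,\\ 1/p,&2\le p\le3,\\ (6-p)_+/9,&p\ge3.\end{cases}
$$

It is $C^1$ on $(0,6)$, with derivative at most $-1/9$. Its revenue attains the maximum $1$ throughout $I_0=[2,3]$ and is at most $8/9$ outside $(1,4)$. Put $T_0=1$.

**Inductive step.** Suppose that $pS^{(i-1)}(p)$ is maximal throughout an interval $I_{i-1}\subset[2,3]$. For large $T$, divide $I_{i-1}$ into $J=\lceil T^{1/5}\rceil$ equal open cells. By averaging, some cell $U$ has both of the following properties over $T$ rounds under $S^{(i-1)}$:

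- a myopic price falls in $U$ with probability $O((\log T)/J)$;
- the expected number of random prices in $U$ is $O(T^{2/3}/J)$.

Let $h=T^{-1/4}$. Choose a $C^1$ function $0\le b\le h$ that vanishes outside $U$, equals $h$ on the middle third $I_i$ of $U$, and has $\|b'\|_\infty=O(hJ)=o(1)$. Set

$$
S^{(i)}(p)=S^{(i-1)}(p)+b(p)/p .
$$

For large $T$, the derivative of $b(p)/p$ is at most $2^{-i}/10$ in absolute value. Since $\sum_{i\ge1}2^{-i}/10<1/9$, the function $S^{(i)}$ is again a survival function. Its revenue is maximal throughout $I_i$.

Stop the history after $T$ rounds, or as soon as a myopic price in $U$ is chosen, before its response is seen. Under $S^{(i-1)}$ and $S^{(i)}$, the conditional laws in this stopped history differ only at responses to random prices in $U$. There, both purchase probabilities lie in $[1/3,1/2]$ and differ by at most $h$. By the chain rule, the Kullback–Leibler divergence of the first stopped law from the second is

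$$
O(h^2T^{2/3}/J)=O(T^{-1/30}).
$$

By Pinsker's inequality, their total variation distance tends to zero.

Let $E_i$ be the event that, in the first $T$ rounds, at least half the prices are myopic and no myopic price lies in $U$. By the preceding bounds and Markov's inequality, its probability under $S^{(i)}$ tends to one. Fix $T=T_i>T_{i-1}$ so large that this probability is at least $1-2^{-i}$ and $h_i:=T_i^{-1/4}\le2^{-i}/T_{i-1}$. Call the chosen cell $U_i$.

**The limiting instance.** The perturbations are summable in $C^1$, so $S_0=\lim_iS^{(i)}$ is a survival function satisfying Assumptions 3a–c. As $a\to1$, the function $pS_0(p)^a$ converges uniformly to $pS_0(p)$, which equals $1$ at $p=2$ and is at most $8/9$ outside $(1,4)$. Thus Assumption 3d holds with $\mathcal X=1$ and a small $\mathcal B>0$. Assumptions 1 and 2 are immediate.

We have $\|S_0-S^{(i)}\|_\infty\le\sum_{l>i}h_l\le2^{-i}/T_i$. Coupling the first $T_i$ responses therefore gives $\mathbb P(E_i)\ge1-2^{1-i}$ under $S_0$.

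All perturbations from step $i$ onward are nonnegative and vanish outside $U_i$. So every price outside $U_i$ loses at least $h_i$. On $E_i$, it follows that $R(T_i)\ge T_ih_i/2=T_i^{3/4}/2$. ∎
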